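# Deterministic Greedy Algorithms for MAX SAT with Full Clause Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic algorithms for weighted MAX SAT that must set each variable irrevocably when its clauses are revealed. If these clauses are revealed in full, we give an adaptive priority algorithm with performance guarantee 0.73 for all formulas. This improves on the $\frac23$ of Johnson's algorithm, and it exceeds the limit $(\sqrt{33}+3)/12\approx0.7287$ that Poloczek proved for more restricted data items. In the same input model, we give a deterministic online algorithm whose guarantee tends to $\frac34$ when the weight shared by pairs of variables is small, in a sense made precise below. We do not settle whether a deterministic priority algorithm can achieve $\frac34$ on all formulas.

## 1 Introduction

An instance of MAX SAT consists of $n$ Boolean variables and a collection of disjunctive clauses with nonnegative weights. The goal is to find an assignment that satisfies as much weight as possible. We write $W$ for the total weight and $OPT$ for the optimum.

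Johnson's algorithm [4] sets the variables one at a time. Each decision maximizes the expected weight satisfied if the remaining variables are set uniformly at random. Its guarantee is $\frac23$ [2], and slightly more if the order is random [3]. Poloczek and Schnitger [8] reached $\frac34$ by randomizing the decisions. Van Zuylen [11] gave simpler probabilities and an analysis by a potential function, and asked whether randomization can be avoided without linear programming. This is now known to be possible with two passes over the input [9], or by maintaining $2n$ assignments in parallel [6].

Much less is known about deterministic algorithms that build one assignment in one pass. These are modeled by the *adaptive priority algorithms* of Borodin, Nielsen and Rackoff [1]. Every variable has a data item. In each step, the algorithm orders all conceivable items, receives the first one that belongs to an unassigned variable of the instance, and sets that variable. An *online* algorithm has no control over the order.

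Poloczek [7, 9] proved that a deterministic adaptive priority algorithm cannot exceed $(\sqrt{33}+3)/12<0.7288$ if a variable arrives with its undecided clauses and the signs of the other variables are hidden. Pena and Borodin [6] define a hierarchy of input models. In the strongest one, Model 3 or *full clause information*, the item of a variable lists all its clauses completely. Lalani [5] recently showed that randomized online algorithms cannot beat $\frac34$ in this model, and asked what deterministic priority algorithms can achieve in it. To our knowledge, the best published guarantee is Johnson's $\frac23$, and the best upper bound is $\frac56$, due to Yung (see [5, 6]).

Our main result is a deterministic adaptive priority algorithm with guarantee 0.73 under full clause information, for arbitrary weights and clause lengths. All its decisions follow Johnson's rule, so only the order is new. The algorithm remembers the direction in which each variable was originally biased, and passes this information along the clauses of length two. It alternates between taking variables whose decision agrees with the remembered direction and variables whose decision opposes it.

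Our second result shows that full clause information can replace randomization almost entirely if no two variables are strongly tied. Let $\Delta_v$ be the maximum, over $u\ne v$, of the weight of the clauses containing both $u$ and $v$. We give a deterministic online algorithm that satisfies weight at least
$$\tfrac34\,OPT-\tfrac12\sqrt{W\textstyle\sum_v\Delta_v}.$$
Its guarantee thus tends to $\frac34$ as $\sum_v\Delta_v/W\to0$. This limit is optimal, and it drops to $\frac23$ if the signs of the other variables are hidden.

Section 2 sets up the accounting that both proofs use. The online algorithm has the shorter analysis, and we present it first, in Section 3. Section 4 contains the priority algorithm.

## 2 Analysis with Clause Budgets

Variables take the values $1$ (true) and $-1$ (false). Clauses are nonempty and contain each variable at most once. A clause $C$ has weight $w_C$ and original length $|C|$, and $\epsilon_{Cv}=\pm1$ is the sign of $v$ in $C$. We write $z_+=\max\{z,0\}$.

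A clause is *open* if it is not yet satisfied and has $j\ge1$ unassigned variables. Its modified weight is then $m_C=w_C2^{-j}$. The *bias* of an unassigned variable $v$ is
$$g_v=\sum_{\text{open }C\ni v}\epsilon_{Cv}m_C ,$$
and $h_v$ is its bias at the start. Setting $u$ to $x_u$ increases the expected weight satisfied by a uniformly random completion by $x_ug_u$. Johnson's rule chooses $x_u$ so that $x_ug_u=|g_u|$.

Setting $u$ also changes other biases. For each open clause $C\ni u$ and each other unassigned variable $v$ of $C$, the bias $g_v$ changes by $x_u\,e\,m_C$, where $e=-\epsilon_{Cu}\epsilon_{Cv}$. We call this a *touch* on $v$ through $C$, with *size* $m_C$ and *sign* $e$.

If $C$ has $j$ unassigned variables, the touches through $C$ in this step have total size $T_jw_C$, where $T_j=(j-1)2^{-j}$. We have
$$\tfrac14=T_2=T_3\ge T_4\ge\cdots,\qquad S_k:=\sum_{j=2}^kT_j=1-(k+1)2^{-k}. \tag{1}$$

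Both of our algorithms may break ties arbitrarily, and negating a variable throughout the formula maps their runs to runs. In the analysis we therefore assume that *setting every variable to 1 is optimal*. Let $t_C$ be the number of positive literals of $C$. A clause is *mixed* if it has literals of both signs. A touch is *bad* if $e=-1$, that is, if its two literals have the same sign.

In sums over the variables, quantities such as $g_u$ are evaluated just before $u$ is set. We write $ALG$ for the weight satisfied by the algorithm.

**Lemma 1.** *Fix $r$ and let $c=2r-1$. Define the budget of a clause of length $k$ as*
$$B_C=w_C\left(1-2^{-k}-r\,\mathbf 1_{\{t_C\ge1\}}+c\,2^{-k}(2t_C-k)\right).$$
*Then*
$$ALG-r\cdot OPT=\sum_CB_C+\sum_u\,(x_ug_u-c\,h_u).$$

*Proof.* This follows from the three identities
$$ALG=\sum_Cw_C(1-2^{-|C|})+\sum_ux_ug_u,\qquad OPT=\sum_{C:\,t_C\ge1}w_C,\qquad \sum_uh_u=\sum_Cw_C2^{-|C|}(2t_C-|C|).\quad\square$$

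To prove a guarantee of $r$, it suffices to charge any deficit in $\sum_u(x_ug_u-ch_u)$ to the clauses without exceeding their budgets.

## 3 A New Deterministic Online Algorithm

The algorithm computes a fractional value for each variable, but has to choose an integral one. With full clause information it can see how the rounding error affects the biases of future variables. It keeps the accumulated errors small, as in online vector balancing [10].

Each variable $v$ has numbers $\delta_v$ and $V_v$, initially zero. When $u$ arrives, let $d_u$ be the total size of its touches. Let $A_{uv}$ be the sum of $e\,m_C$ over its touches on $v$. Put $p_u=g_u/d_u$ if $|g_u|<d_u$, and $p_u=\operatorname{sign}(g_u)$ otherwise.

**Theorem 2.** *Consider the online algorithm with full clause information that chooses $x_u\in\{-1,1\}$ to maximize*
$$x_ug_u-\frac12\sum_{v}\sqrt{\big(\delta_v+(x_u-p_u)A_{uv}\big)^2+V_v+A_{uv}^2},$$
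*and then adds $(x_u-p_u)A_{uv}$ to $\delta_v$ and $A_{uv}^2$ to $V_v$. Here $v$ ranges over the variables touched by $u$. For every formula with $W>0$ and every arrival order,*
$$ALG\ \ge\ \frac34\,OPT-\frac12\sqrt{W\sum_v\Delta_v}\ \ge\ \left(\frac34-\sqrt{\frac{\sum_v\Delta_v}{W}}\right)OPT.$$

*Proof.* We apply Lemma 1 with $r=\frac34$ and $c=\frac12$. Let $F_u$ be the total size of the bad touches of $u$, so that $\sum_vA_{uv}=d_u-2F_u$. Summing all changes in the biases gives
$$\sum_ug_u=\sum_uh_u+\sum_u\delta_u+\sum_up_u(d_u-2F_u).$$
Hence
$$\sum_u\left(x_ug_u-\tfrac12h_u\right)=\sum_u\left((x_u-p_u)g_u+\tfrac12\delta_u\right)+\sum_u\left(p_ug_u-\tfrac12(g_u-p_ud_u)-p_uF_u\right). \tag{2}$$

We first show that the budgets cover the last sum. We have $p_ug_u-\frac12(g_u-p_ud_u)\ge p_u^2d_u$. Indeed, this is an equality if $g_u=p_ud_u$. Otherwise $|g_u|>d_u$, and the left side is at least $|g_u|-\frac12(|g_u|-d_u)\ge d_u$. Since $F_u\le d_u$, the term of $u$ in the last sum is at least $(p_u^2-p_u)F_u\ge-F_u/4$.

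So it is enough to show that the bad touches through a clause $C$ of length $k$ have total size at most $4B_C$. For $k=1$ there are no touches, and $B_C\ge0$. If $k\ge2$ and $C$ is not mixed, then $4B_C\ge w_C$, and (1) applies. If $C$ is mixed, list its literals in order of arrival, and consider the last one whose sign differs from that of the final literal. Its variable makes no bad touch through $C$. By (1), the total size is at most
$$(S_k-T_k)w_C=(1-2k\,2^{-k})w_C\le4B_C .$$

It remains to bound the first sum on the right of (2). Let $\psi_v=\sqrt{\delta_v^2+V_v}$. If $x_u$ were random with mean $p_u$, then $(x_u-p_u)g_u$ would have mean zero. By concavity of the square root, the expected increase in $\psi_v$ would be at most
$$\sqrt{\delta_v^2+V_v+2A_{uv}^2}-\sqrt{\delta_v^2+V_v}\ \le\ 2\left(\sqrt{V_v+A_{uv}^2}-\sqrt{V_v}\right).$$
The algorithm's choice is at least as good as the random one. Summing over the steps and using $|\delta_v|\le\psi_v$, we obtain
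$$\sum_u(x_u-p_u)g_u-\frac12\sum_v|\delta_v|\ \ge\ -\sum_v\sqrt{V_v}.$$
Finally, $|A_{uv}|\le\Delta_v/4$, and $\sum_{u,v}|A_{uv}|\le W$ by (1). The Cauchy–Schwarz inequality gives $\sum_v\sqrt{V_v}\le\frac12\sqrt{W\sum_v\Delta_v}$. The second inequality of the theorem follows from $OPT\ge W/2$. □

The hard formulas of Lalani [5] have $\sum_v\Delta_v/W\to0$, so the constant $\frac34$ cannot be improved, even with randomization. The signs of the other variables are also necessary, as a blow-up of the two-variable example in [9] shows.

**Remark 3.** If a data item hides the signs of the other variables, then no deterministic online algorithm beats $\frac23$, even on formulas with arbitrarily small $\sum_v\Delta_v/W$.

*Proof.* Present $y_1,\dots,y_N$ and then $z_1,\dots,z_N$. For each pair $i,j$ there are two clauses of weight 1. One contains $y_i$, the other contains $\bar y_i$, and they contain opposite literals of $z_j$. After the $y_i$ are set, choose the hidden signs so that each open clause contains a negative literal $\bar z_j$. Add each unit clause $z_j$ with weight $N$. The algorithm satisfies weight $2N^2$. Reversing all the $y_i$ and making all the $z_j$ true satisfies $W=3N^2$. Moreover, $\sum_v\Delta_v=4N$. □

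## 4 A New Deterministic Priority Algorithm

Call a clause *short* if $|C|=2$ and *long* if $|C|\ge3$. Let $\kappa_C$ be $1$ if $|C|\le2$, $1.2$ if $|C|=3$, and $2$ if $|C|\ge4$. The *share* of an open clause with $j$ unassigned variables is $\kappa_CT_jw_C$. For an unassigned variable $v$, let $D_v$ be the sum of the shares of its open clauses, and let $E_v\le D_v$ be the part due to short clauses.

The algorithm keeps a threshold $b$, initially $0.1$, and a direction $\sigma=\pm1$, initially $1$. Each variable has a *charge* $q_v$, initially $h_v$. A *move* $(u,s)$, where $s=\pm1$ and $\sigma sg_u\ge0$, does the following:

- It sets $x_u=\sigma s$, which agrees with Johnson's rule.
- For each touch through a short clause, with size $m$ and sign $e$, it adds $b\,s\,e\,m$ to the charge of the touched variable.

The charges thus travel along the short clauses, in the spirit of the flows of Yannakakis [12].

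**Phase 1.** An unassigned variable $u$ is a *candidate* if $q_ug_u>0$ and $|q_u|\ge bE_u$. Its *score* is $\min\{|q_u|,|g_u|\}/D_u$, or $\infty$ if $D_u=0$. Repeatedly take a candidate of maximum score and make the move $(u,\operatorname{sign}q_u)$. When no candidate exists, go to Phase 2 and do not return.

**Phase 2.** A pair $(u,s)$ is *ready* if $\sigma sg_u\ge0$ and $sq_u+2b|g_u|\ge bE_u$. Until all variables are set, use the first of the following rules that applies.

(a) If some pair is ready, make that move.

(b) If some pair would be ready with $\sigma$ reversed, reverse $\sigma$ and make that move.

(c) Otherwise, $|q_v|+2b|g_v|<bE_v$ for every unassigned $v$. Take $u$ maximizing $|q_u|/(E_u-2|g_u|)$, and lower $b$ to this value. Choose $s$ and $\sigma$ so that $(u,s)$ is ready, and make that move.

This is an adaptive priority algorithm. The numbers $g_v,q_v,E_v,D_v$ are determined by the item of $v$ and the earlier steps. The ordering lists the candidates by decreasing score (in Phase 1 only), then the items covered by (a), then those covered by (b), and then the rest by decreasing ratio in (c). The item received shows which rule applies. The algorithm uses a polynomial number of arithmetic operations.

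**Theorem 4.** *With full clause information, this deterministic adaptive priority algorithm satisfies weight at least $0.73\,OPT$ on every weighted MAX SAT instance.*

For the rest of this section, $r=0.73$ and $c=0.46$. As in [11], the proof uses a potential function that depends on an optimal assignment. Ours has two main parts.

### 4.1 A Potential for the Charges

For an unassigned variable $v$, let
$$\Psi_v=\frac c2\max\Big\{q_v,\ \ \min\{-q_v,\,bE_v\},\ \ 2q_v-2b\sigma g_v-bE_v\Big\}.$$
Define the *surplus* of a move $(u,s)$ as
$$Y=|g_u|-c\,(q_u-bsE_u)+\Psi_u-\tfrac c2\,bE_u .$$

**Lemma 5.**

*(i) A touch on $v$ of size $m$ increases $\Psi_v$ by at most $\frac c2bm$ if its clause is short, and by at most $cbm$ if it is long.*

*(ii) The changes of $\sigma$ and $b$ in rules (b) and (c) do not increase any $\Psi_v$.*

*(iii) Every move has $Y\ge0$. If $s=1$, then $Y\ge(1-cb)|g_u|$. If $s=-1$ and $-q_u\ge bE_u$, then $Y\ge|g_u|+c(-q_u-bE_u)$.*

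*Proof.* (i) A touch through a short clause changes $q_v$ by $\pm bm$, leaves $q_v-b\sigma g_v$ unchanged, and lowers $E_v$ by $m$. Each entry of the maximum therefore grows by at most $bm$. A touch through a long clause changes $g_v$ by $\pm m$ and leaves $q_v$ and $E_v$ unchanged.

(ii) Reversing $\sigma$ affects only the third entry, and increases it only if $\sigma g_v>0$. In rule (b) the pair $(v,1)$ was not ready, so in this case $q_v+2b|g_v|<bE_v$. The new third entry is then less than $q_v$. In rule (c), we have $|q_v|+2b|g_v|\le bE_v$ both before and after the change, so $\Psi_v$ stays equal to $\frac c2|q_v|$.

(iii) If $s=1$, then $\sigma g_u=|g_u|$, and the third entry gives the claim. If $s=-1$ and $-q_u\ge bE_u$, use $\Psi_u\ge\frac c2bE_u$. The remaining case is $s=-1$ and $-q_u<bE_u$, which occurs only in Phase 2. Here $\Psi_u\ge-\frac c2q_u$, and readiness gives $q_u+bE_u\le2b|g_u|$. Hence
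$$Y\ge|g_u|-\tfrac{3c}2(q_u+bE_u)\ge(1-3cb)|g_u|\ge0.\quad\square$$

### 4.2 A Potential for the First Phase

Initially, $\Psi_v$ can be large if $h_v$ is large and positive. However, such a variable keeps the maximum score high in Phase 1, until it is set or its bias is cancelled. The second part of the potential measures the resulting gain.

Let $\omega(\alpha)$ be $1.2$ on $[0,0.1]$, $1.68$ on $(0.1,0.275]$, and zero elsewhere. Then
$$\int\omega(\alpha)\,d\alpha=0.414,\qquad\theta:=\int\alpha\,\omega(\alpha)\,d\alpha=0.061125 .$$
For $a\ge0$, define
$$N_\kappa(a)=\int_0^a(1-\kappa\alpha)\,\omega(\alpha)\,d\alpha,$$
$$P(a)=a+0.46\,(a-0.1)_+,\qquad Q(a)=0.954\,a-\int_0^a(a-\alpha)\,\omega(\alpha)\,d\alpha .$$

**Lemma 6.** *For all $a\ge0$,*
$$N_1(a)\le P(a)+0.017,\qquad N_0(a)\le1.2P(a),$$
$$N_0(a)\le2Q(a),\qquad N_{1.2}(a)\le1.2Q(a)+0.09 .$$

*Proof.* The functions $P$ and $Q$ are increasing, and each $N_\kappa$ is constant beyond $0.275$. So we may assume $a\le0.275$.

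On $[0,0.1]$ we have $N_1-P=0.2a-0.6a^2\le0.014$. After that its derivative is $0.22-1.68a$, so it grows by less than $0.001$ more.

The second inequality is an equality on $[0,0.1]$. After that the two sides have slopes $1.68$ and $1.752$.

On $[0,0.275]$ the function $N_0-2Q$ is convex. It is $0$ at $0$, and $0.414-0.41925<0$ at $0.275$.

The function $N_{1.2}-1.2Q$ has slope $0.0552$ on $[0,0.1]$ and slope $0.4776$ on $[0.1,0.275]$. Its maximum is $0.0891$. □

Let $R$ be the set of variables that initially satisfy $h_v>0$ and $h_v\ge0.1E_v$. In Phase 1, no touch decreases $q_v-bE_v$. Hence every unassigned $v\in R$ has $q_v\ge bE_v$ throughout this phase, and it is a candidate whenever $\min\{q_v,g_v\}>0$. For such unassigned $v\in R$ in Phase 1, let
$$\varphi_v=\int\big(\min\{q_v,g_v\}-\alpha D_v\big)_+\,\omega(\alpha)\,d\alpha .$$
These terms are all zero when Phase 1 ends. We put $\varphi_v=0$ in Phase 2, and also for $v\notin R$. The full potential is
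$$\Phi=\sum_{v\text{ unassigned}}\left(\Psi_v-\varphi_v+0.017\,E_v\mathbf 1_{\{v\notin R\}}\right).$$
Its final value is zero.

**Lemma 7.** *Initially, $\Phi\le0.04\sum_vE_v+\theta\sum_{v\in R}(D_v-E_v)$.*

*Proof.* Initially $q_v=g_v=h_v$. If $v\notin R$, all three entries in $\Psi_v$ are at most $0.1E_v$. So $\Psi_v\le0.023E_v$, and the term of $v$ is at most $0.04E_v$.

If $v\in R$, then $\Psi_v=\max\{0.23h_v,\ 0.414h_v-0.023E_v\}$. If the first expression attains the maximum, then $h_v\le E_v/8$ and $\Psi_v\le0.04E_v$. Otherwise, we use $\varphi_v\ge0.414h_v-\theta D_v$ to get
$$\Psi_v-\varphi_v\le\theta D_v-0.023E_v\le0.04E_v+\theta(D_v-E_v).\quad\square$$

### 4.3 The Effect of One Move

We let the clauses pay the following *fees*.

1. A long clause pays $0.046\,m$ for each touch of size $m$ through it.
2. When the share of a long clause increases, it pays $\theta$ times the increase for each of its unassigned variables in $R$.
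3. A clause of length 2 or 3 that is not mixed pays $0.414\,m$ for each touch of size $m$ through it.
4. A mixed clause of length 3 pays $0.09\,w_C/4$ if, when it has two unassigned variables, a Phase 1 move with $s=1$ makes a bad touch through it.

**Lemma 8.** *If the move $(u,s)$ changes the potential from $\Phi$ to $\Phi'$, then*
$$|g_u|-c\,(q_u-bsE_u)+(\text{fees paid in this move})\ \ge\ \Phi'-\Phi .$$

*Proof.* The touches through short clauses have total size $E_u$. By Lemma 5(i), they increase the other $\Psi_v$ by at most $\frac c2bE_u$ in total, which is subtracted in $Y$. Fee 1 covers the increase due to long clauses, and no $E_v$ ever increases. It therefore suffices to show that the *income*
$$I=Y-\varphi_u+0.017\,E_u\mathbf 1_{\{u\notin R\}},$$
together with fees 2–4, covers the decrease in $\sum_{v\ne u}\varphi_v$. In Phase 2 this holds because $Y\ge0$.

Consider Phase 1, where $b=0.1$ and $x_u=s$. If $s=-1$, then $q_u<0$, so $u\notin R$. If $D_u=0$, there are no touches of positive size, and $I\ge0$ follows from Lemma 5(iii) and $\varphi_u\le0.414|g_u|$. Otherwise let $a$ be the score of $u$. Both $|g_u|$ and $|q_u|$ are at least $aD_u$, and $|q_u|\ge bE_u$. Lemma 5(iii) gives
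$$I\ge Q(a)D_u\quad\text{if }s=1,\qquad\qquad I\ge P(a)D_u+0.017E_u\quad\text{if }s=-1 .$$
We divide this income among the touches. A touch of size $m$ through $C$ receives $\kappa_CQ(a)m$ if $s=1$. If $s=-1$, it receives $\kappa_CP(a)m$, plus $0.017m$ if $C$ is short.

Now consider an unassigned $v\in R$. Since $u$ has maximum score, the integrand of $\varphi_v$ vanishes for $\alpha\ge a$ before the move. Call a touch *downward* if it lowers the bias of the touched variable. A downward touch of size $m$ lowers $\min\{q_v,g_v\}$ by at most $m$, and other touches do not lower it. If the share of the touch's clause changes by $z$, we can thus attribute to the touch a decrease in $\varphi_v$ of at most
$$\int_0^a\big(m\,\mathbf 1_{\{\text{downward}\}}+\alpha z\big)_+\,\omega(\alpha)\,d\alpha .$$
Fee 2 pays for the contribution of a positive $z$. What remains is zero unless the touch is downward, and is then at most $N_0(a)m$. If the clause had two unassigned variables, then $z=-\kappa_Cm$, and the bound improves to $N_{\kappa_C}(a)m$.

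If $s=-1$, the first two inequalities of Lemma 6 show that each touch receives enough.

If $s=1$, the downward touches are exactly the bad ones, and a mixed short clause has none. The other cases are as follows.

- If $|C|\ge4$, the touch receives $2Q(a)m\ge N_0(a)m$.
- If $|C|\le3$ and $C$ is not mixed, fee 3 suffices, since $N_0(a)\le0.414$.
- If $C$ is mixed of length 3 and has three unassigned variables, at most one of its two touches is bad. Together they receive $2.4Q(a)m\ge N_0(a)m$.
- If $C$ is mixed of length 3 and has two unassigned variables, then $m=w_C/4$. By the last inequality of Lemma 6, fee 4 covers the shortfall. □

### 4.4 Proof of Theorem 4

The move $(u,s)$ adds a total of $bs(E_u-2F'_u)$ to the other charges, where $F'_u$ is the total size of its bad touches through short clauses. With $b\le 0.1$ and $s$ taken at the move of $u$, it follows that
$$\sum_uh_u=\sum_u(q_u-bsE_u)+\sum_u2bsF'_u\ \le\ \sum_u(q_u-bsE_u)+0.2\sum_uF'_u .$$
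We sum Lemma 8 over all moves and use Lemma 5(ii). If $\Phi(0)$ is the initial potential, we obtain
$$\sum_u(x_ug_u-c\,h_u)\ \ge\ -\Phi(0)-(\text{all fees})-0.092\sum_uF'_u. \tag{3}$$

We distribute the deficit in (3) over the clauses. By Lemma 7, $\Phi(0)$ costs a short clause $0.02w_C$. It costs a long clause $\theta$ times its initial share for each of its variables in $R$. By (1), a share never decreases until it drops to zero. Hence $\Phi(0)$ and fee 2 together cost a long clause, for each of its variables in $R$, at most $\theta$ times its largest share while that variable is unassigned.

We now compare cost and budget, both per unit of weight.

*Length 1.* There is no cost, and the budget is nonnegative.

*Length 2.* A mixed clause costs $0.02$, which equals its budget. Any other clause costs at most $0.02+(0.414+0.092)/4<0.15$, and its budget is at least $0.25$.

*Length 3.* The share is at most $0.3$, and fee 1 is at most $0.046S_3=0.023$. Without fees 3 and 4, the cost is therefore at most $0.023+0.9\theta<0.079$. Every budget is at least $0.0875$.

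If the clause is not mixed, fee 3 adds at most $0.207$, and the budget is at least $0.3175$. If $t_C=2$, fee 4 adds at most $0.0225$, and the budget is $0.2025$.

Suppose that $t_C=1$ and fee 4 is paid. Then the last two literals have the same sign, so they are the negative ones. The variable of the positive literal was thus set to $-1$ in Phase 1, and it is not in $R$. The cost is at most $0.023+0.6\theta+0.0225<0.083$, within the budget of $0.0875$.

*Length $k\ge4$.* Consider the variable of the clause that is $j$-th from the end in the order of assignment. While it is unassigned, the share is at most $2T_j$ if $j\ge2$, and at most $2T_2$ if $j=1$. The cost is therefore at most
$$0.046\,S_k+2\theta\left(S_k+\tfrac14\right).$$
The budget is at least $0.27-2^{-k}\big(1+0.46(k-2)\big)$. These compare as follows.

| Length | Cost at most | Budget at least |
|---|---|---|
| $k=4$ | 0.147 | 0.150 |
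| $k=5$ | 0.168 | 0.195 |
| $k\ge6$ | 0.199 | 0.225 |

No clause exceeds its budget, so Lemma 1 and (3) give $ALG\ge0.73\,OPT$. □

**Remark 9.** The algorithm of Theorem 4 never reads the signs of other unassigned variables. What it needs beyond the current simplified formula is the *history* of a variable's clauses. For example, it treats an original unit clause differently from a unit clause created by an earlier decision. This history is available whenever items list all original clauses with their names and lengths, as they do already in Models 1 and 2 of [6].

Poloczek's bound is often quoted for Model 2. As we understand the model of [7, 9], its items describe only the undecided clauses and their unassigned variables. Theorem 4 shows that this distinction matters, since the bound cannot hold for items that carry the history.

## 5 Conclusion and Future Directions

With full clause information, a deterministic greedy algorithm can achieve 0.73 on every formula. If $\sum_v\Delta_v$ is small compared to $W$, it can approach $\frac34$ without any control over the order. We have not reached $\frac34$ on all formulas, and this remains the main open question.

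Our two algorithms use different information. The online algorithm uses the signs of future variables, while the priority algorithm uses the order and the history of the clauses. An algorithm that uses all three might close the gap. It would also be interesting to know whether a fixed ordering of the items suffices to beat $\frac23$, and whether the upper bound of $\frac56$ can be lowered to $\frac34$.

## References

1. Borodin, A., Nielsen, M.N., Rackoff, C.: (Incremental) priority algorithms. Algorithmica 37, 295–326 (2003)
2. Chen, J., Friesen, D.K., Zheng, H.: Tight bound on Johnson's algorithm for maximum satisfiability. J. Comput. Syst. Sci. 58, 622–640 (1999)
3. Costello, K.P., Shapira, A., Tetali, P.: Randomized greedy: new variants of some classic approximation algorithms. In: SODA 2011, pp. 647–655
4. Johnson, D.S.: Approximation algorithms for combinatorial problems. J. Comput. Syst. Sci. 9, 256–278 (1974)
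5. Lalani, A.K.: Randomized online MAX-SAT cannot beat 3/4 even with full clause information. arXiv:2612.03234 (2026)
6. Pena, N., Borodin, A.: On the limitations of deterministic de-randomizations for online bipartite matching and max-sat. arXiv:1608.03182 (2016)
7. Poloczek, M.: Bounds on greedy algorithms for MAX SAT. In: ESA 2011. LNCS, vol. 6942, pp. 37–48
8. Poloczek, M., Schnitger, G.: Randomized variants of Johnson's algorithm for MAX SAT. In: SODA 2011, pp. 656–663
9. Poloczek, M., Schnitger, G., Williamson, D.P., van Zuylen, A.: Greedy algorithms for the maximum satisfiability problem: simple algorithms and inapproximability bounds. SIAM J. Comput. 46(3), 1029–1061 (2017)
10. Spencer, J.: Balancing games. J. Combin. Theory Ser. B 23, 68–74 (1977)
11. van Zuylen, A.: Simpler 3/4-approximation algorithms for MAX SAT. In: WAOA 2011. LNCS, vol. 7164
12. Yannakakis, M.: On the approximation of maximum satisfiability. J. Algorithms 17, 475–502 (1994)
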